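# Minimax-Optimal Decentralized Learning for Ergodic Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two players who learn a discounted zero-sum Markov game from one trajectory without seeing each other's actions. For uniformly ergodic games, Chen, Ma and Zhou (2022) reach duality gap $\epsilon$ with $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\epsilon^{5.5}(1-\gamma)^{13.5}}\big)$ samples. Here $t_{\rm mix}$ is the mixing time, $A_{\max}$ the larger number of actions, $\mu_{\min}$ the least stationary probability and $\gamma$ the discount factor. We give a symmetric, decentralized algorithm that needs only $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\epsilon^{2}(1-\gamma)^{2}}\big)$ samples, plus a burn-in with no polynomial dependence on $\epsilon$ or $1-\gamma$. This holds whenever the effective horizon exceeds the mixing time by a logarithmic factor. A matching lower bound shows that the leading term is optimal in all five parameters, even among centralized algorithms. A second variant covers every discount factor and replaces the burn-in by $\widetilde{\mathcal O}(t_{\rm mix}/\mu_{\min})$, at the price of a factor $\min\{t_{\rm mix},(1-\gamma)^{-1}\}$.

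## 1 Introduction

Zero-sum Markov games (Shapley, 1953) are the basic model of competitive reinforcement learning. In the decentralized version of the problem, each player sees only the states, the rewards and its own actions. The players cannot communicate or reset the environment, and they must end up with stationary policies of small duality gap.

Wei et al. (2021) solved this problem with $\widetilde{\mathcal O}(\epsilon^{-8})$ samples. The stochastic policy extragradient (SPE) algorithm of Chen, Ma and Zhou (2022) lowered this to the bound quoted in the abstract. Chen et al. (2023) obtained the rate $\epsilon^{-2}$ up to a smoothing bias, and Chen et al. (2024) obtained $\epsilon^{-8}$ without it. For the stronger requirement that the policies being played converge, Cai et al. (2023) proved a rate close to $\epsilon^{-9}$. Zhang (2026) improved it to $\widetilde{\mathcal O}\big(A_{\max}^4(t_{\rm hit}+1)(1-\gamma)^{-9}\epsilon^{-4}\big)$, where the hitting time satisfies $t_{\rm hit}+1\ge1/\mu_{\min}$.

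All of these bounds are far above the cost of single-agent learning with a simulator, which is of order $t_{\rm mix}(1-\gamma)^{-2}\epsilon^{-2}$ per state-action pair (Wang et al., 2023). This raises the following question.

- **Q:** *Can two decentralized players, using one trajectory, learn an equilibrium as fast as a single agent learns an optimal policy?*

We show that they can, to leading order, when the horizon exceeds the mixing time by a logarithmic factor. Appendix G tabulates the comparison with earlier work.

### 1.1 Our Contributions

We keep the feedback model, the assumptions and the optimality criterion of Chen, Ma and Zhou (2022).

- We introduce *propagated V-learning* (PVL). When it certifies an improvement at one state, it lowers the value bounds at all states, using a matrix learned without observing the opponent. The leading term of its sample complexity is $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\epsilon^2(1-\gamma)^2}\big)$ (Theorem 2(a)).
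- We prove a lower bound of the same order (Theorem 3).
- We give a variant that stores no transition estimates and improves the SPE bound for all parameter values (Theorem 2(b)). For fixed $t_{\rm mix}$, it is optimal in $A_{\max},\mu_{\min},\epsilon$ and $1-\gamma$.

### 1.2 Other related work

**Games with resets or simulators.** V-learning (Jin et al., 2021) attains the rate $\epsilon^{-2}$ in episodic games, and Li et al. (2022) attain the minimax rate in finite-horizon games with a simulator. For discounted games with a simulator, the bound of Zhang et al. (2020) scales with the product of the two action counts.

**Ideas used here.** Per-state bandit learners with monotone value bounds come from monotonic V-learning (Jin et al., 2021); see also Sidford et al. (2020). Charging samples to successful block updates follows delayed Q-learning (Strehl et al., 2006). Our bandit routine is a variant of the log-barrier method of Lee et al. (2020), with explicit bonuses in the spirit of Foster et al. (2020). The variance estimate is a pathwise form of the total variance argument of Azar et al. (2013). Capacity is a classical notion of potential theory.

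**Mixing in single-agent problems.** Our horizon reduction is related to the restart argument that Zurek and Chen (2026) give for uniformly mixing MDPs. Our lower bound adapts the slowly switching chains of Jin and Sidford (2021) and Wang et al. (2023).

## 2 Background of Markov Game

The state space $\mathcal S$ has $S$ elements, and player $m\in\{1,2\}$ has a finite action set $\mathcal A^{(m)}$. We write $-m$ for the opponent of $m$. In state $s_t$ the players independently choose actions, forming a pair $\mathbf a_t$. They then observe $s_{t+1}\sim\mathcal P(\cdot|s_t,\mathbf a_t)$ and $R_t=R(s_t,\mathbf a_t,s_{t+1})\in[0,1]$. Put

$$A=A_{\max}=\max_m|\mathcal A^{(m)}|,\qquad H=\frac1{1-\gamma},\qquad \mathcal P_{s,\mathbf a}f=\sum_{s'}\mathcal P(s'|s,\mathbf a)f(s'),\qquad {\rm sp}(f)=\max f-\min f.$$

Player 1 maximizes, and player 2 minimizes, $V_{\pi^{(1)},\pi^{(2)}}(s)=\mathbb E[\sum_t\gamma^tR_t\mid s_0=s]$. A stationary equilibrium exists (Shapley, 1953), and $V_*$ denotes its value. The duality gap is

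$$D(\pi^{(1)},\pi^{(2)})=\max_s\Big(\max_\pi V_{\pi,\pi^{(2)}}(s)-\min_\pi V_{\pi^{(1)},\pi}(s)\Big).$$

To treat the players alike, let player $m$ maximize the reward $R^{(m)}$, where $R^{(1)}=R$ and $R^{(2)}=1-R$. The corresponding values are $V_*^{(1)}=V_*$ and $V_*^{(2)}=H-V_*$.

**Assumption 1.** Every stationary policy pair induces an irreducible chain whose stationary probabilities are all at least $\mu=\mu_{\min}>0$.

**Assumption 2.** For every such pair and every initial state, the law of $s_{t_{\rm mix}}$ is within total variation distance $1/4$ of the stationary distribution.

As with SPE, the hyperparameters may depend on $A$, $\mu$ and $t_{\rm mix}$. Note that $S\le1/\mu$. We set

$$\tau=\min\{t_{\rm mix},H\},\qquad L=t_{\rm mix}\lceil\log_2(2/\mu)\rceil,\qquad \kappa=\mu/16.$$

## 3 Propagated V-Learning Algorithm

SPE runs $\widetilde{\mathcal O}(H)$ value iterations and solves every stage game from new samples in each of them. PVL avoids this repetition by extracting more progress from each stage game that it solves.

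### 3.1 Bandit learner

A learner with $k$ actions has parameters $\lambda>0$ and $\iota\ge1$. It stores a positive vector $p$ with $\sum_a1/p(a)=1$ and plays $a$ with probability $1/p(a)$. It also stores thresholds $q(a)$. Initially $p\equiv k$ and $q\equiv2k$.

For $|u|\le1/2$, the operation ${\rm Push}(a,u)$ replaces $p$ by

$$p^+(a')=p(a')\big(1-u\mathbb 1\{a'=a\}\big)+\ell,\tag{1}$$

where $\ell$ is the unique number for which $p^+>0$ and $\sum_{a'}1/p^+(a')=1$. After playing $a$ and receiving payoff $g$, the learner does the following.

1. It performs ${\rm Push}\big(a,\eta(g+\frac\lambda2g^2)\big)$, where $\eta=\lambda/(16\iota)$.
2. While some $a'$ has $p(a')>q(a')$, it sets $q(a')=2p(a')$ and performs ${\rm Push}(a',1/2)$. We call this a *boost*.

### 3.2 Propagated V-learning

A nonnegative $S\times S$ matrix $G$ with columns $G_z$ is **admissible** if

$$G_z(s)\le\mathbb 1\{s=z\}+\gamma\mathcal P_{s,\mathbf a}G_z\qquad\text{for all }s,z,\mathbf a.\tag{2}$$

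It is **spreading** if, in addition, all its entries are at least $\kappa H$. The identity matrix is always admissible.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With a sufficiently large universal constant $C$, set

$$\iota=\Big\lceil C\ln\frac{2AHt_{\rm mix}}{\mu\epsilon\delta}\Big\rceil,\qquad J=\lceil\log_2(32/\mu)\rceil,\qquad n=\big\lceil320\,\tau A\,(600\,\iota JH/\epsilon)^2\big\rceil.$$

PVL maintains upper bounds $V^{(1)},V^{(2)}$ on the two values, and their width $W=V^{(1)}+V^{(2)}-H$. It runs in stages indexed by a scale $\Delta>\epsilon$, with parameters

$$\xi=\frac{\Delta}{300JH},\qquad\lambda=\frac{\xi}{2\tau(1+\Delta)^2},\qquad\rho=n\xi,\qquad\theta_j=\frac\Delta4\Big(1+\frac jJ\Big)\quad(0\le j\le J).$$

Since $1+1/\Delta\le2/\epsilon$, we have

$$\rho\ge160A\iota^2/\lambda.\tag{3}$$

Each stage has $J$ epochs. A subscript $t$ denotes a quantity just before step $t$. In epoch $j$, step $t$ is **active** if either

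- $W_t(s_t)>\theta_j$, or
- step $t-1$ was an active step of the same epoch and $W_t(s_t)>\theta_{j-1}$.

Each player keeps one bandit learner per state. At an active step, the learner of player $m$ at $s_t$ receives

$$g_t^{(m)}=R_t^{(m)}+\gamma V_t^{(m)}(s_{t+1})-V_t^{(m)}(s_t),\quad\text{clipped to }[-1/\lambda,1/\lambda].\tag{4}$$

The steps that a learner handles between two resets form a **block**. The **credit** of a block is the sum of $-g-\lambda g^2$ over its payoffs.

**Algorithm 1** Propagated V-learning (PVL)

```
Input: admissible matrix G, epoch length T.
Initialize V^(1) = V^(2) = H at all states, and π^(1), π^(2) uniform.
for stages Δ = H, H/2, H/4, ... as long as Δ > ε do
  for epochs j = 1, ..., J do
    Reset all learners.
    for each of the next T steps t do
      if t is not active then each player m follows π^(m).
      else
        Each player m samples from the distribution x_t^(m) of its learner at s_t.
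        for m = 1, 2 do
          Give payoff (4) to player m's learner at s_t.
          if the credit of its block is at least 2ρ then     // a success
            π^(-m)(s_t) ← average of x^(-m) over the steps of this block
            V^(m) ← V^(m) − ξ G_{s_t}
          Reset this learner after a success, or if its block has n steps.
Output: π^(1), π^(2).
```

**Remark 1.** The value bounds, active steps and block boundaries are functions of $G$, the states and the rewards, so each player computes them alone. A player only ever averages its own distributions. The algorithm is therefore symmetric and uses no communication, shared randomness or observation of the opponent.

### 3.3 Learning a spreading matrix

Suppose $H\ge8L$. Put $\alpha=1/(16L)$, $n_0=\lceil1024SL^2\iota/\mu\rceil$ and $\nu=\iota/(\alpha n_0)$.

The players run $A^2\iota$ rounds of $\lceil132n_0/\mu\rceil$ steps each. At the start of round $i$, each player privately draws one uniform action per state and uses it throughout the round. Let $\widehat P_{i,s}$ be the empirical distribution of the successors of the first $n_0$ visits to $s$ in that round. Set $\underline P_{i,s}=(1-\alpha)\widehat P_{i,s}-\nu\mathbf 1$.

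For each $z$, let $\widehat v_z$ be the vector $v\ge0$ of least Euclidean norm that satisfies

$$v(s)+\kappa\le\mathbb 1\{s=z\}+\gamma\langle\underline P_{i,s},v\rangle\qquad\text{for all }i,s.\tag{5}$$

Set $G_z=\widehat v_z+\kappa H\mathbf 1$. If visits are missing or (5) is infeasible, set $G=I$. Only the sequence of states enters this computation, so both players obtain the same $G$.

### 3.4 A variant without transition estimates

If $H\le16t_{\rm mix}$, run Algorithm 1 with $G=I$. Otherwise put

$$H'=16t_{\rm mix},\qquad\gamma'=1-\frac1{H'},\qquad\epsilon'=\frac{\epsilon H'}{6H},\qquad k_0=\lceil\log_8(3t_{\rm mix}/\epsilon')\rceil,\qquad F_0=0.$$

For $k=0,\dots,k_0$, run Algorithm 1 with $G=I$, discount $\gamma'$, accuracy $\epsilon'/2$, failure probability $\delta/(k_0+1)$ and rewards $\frac12\big(R_t+(\gamma-\gamma')F_k(s_{t+1})\big)$. After each run, set $F_{k+1}=2(V^{(1)}-\min V^{(1)})$. Output the policies of the last run. Each player needs $\mathcal O(SA)$ memory.

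## 4 Finite-Time Convergence Analysis of PVL

**Theorem 1** (Finite-time convergence rate). *Let Assumptions 1 and 2 hold. Run Algorithm 1 with either*

1. *a spreading matrix $G$ and $T=\lceil40000\,nJ/\mu\rceil$, or*
2. *$G=I$ and $T=\lceil(15000\,nH+264L\iota)/\mu\rceil$.*

*With probability at least $1-\delta$, for every $k$ the $k$-th stage ends with*

$$D(\pi^{(1)},\pi^{(2)})\le\max_sW(s)\le2^{-k}H.$$

*In particular, the output has duality gap at most $\epsilon$. The number of samples is $\widetilde{\mathcal O}\big(\frac{\tau AH^2}{\mu\epsilon^2}\big)$ in case 1 and $\widetilde{\mathcal O}\big(\frac{\tau AH^3}{\mu\epsilon^2}+\frac{t_{\rm mix}}\mu\big)$ in case 2.*

**Technical Novelty.** The proof rests on three observations.

- Condition (2) holds for all action pairs. An update from one state therefore preserves the evidence in unfinished blocks at the other states, and those blocks need not be discarded.
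- The number of successes on a set of states is bounded in proportion to the capacity of the set. For a spreading matrix, the time to reach the set is bounded in inverse proportion to its capacity. The two factors cancel, so rarely visited states cost nothing extra.
- The credits also bound the squared payoffs along the trajectory. The variance cost per step is then of order $\tau$ rather than $\tau^2$, although the policies keep changing.

**Theorem 2** (Sample complexity). *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Each procedure below returns stationary policies with $D(\pi^{(1)},\pi^{(2)})\le\epsilon$ with probability at least $1-\delta$.*

*(a) Suppose $(1-\gamma)^{-1}\ge8t_{\rm mix}\lceil\log_2(2/\mu_{\min})\rceil$. The procedure of Section 3.3, followed by Algorithm 1 as in case 1 of Theorem 1, has sample complexity*

$$\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\epsilon^2(1-\gamma)^2}+\frac{S\,t_{\rm mix}^2A_{\max}^2}{\mu_{\min}^2}\Big).$$

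*(b) For every $\gamma$, the procedure of Section 3.4, with epoch lengths as in case 2 of Theorem 1, has sample complexity*

$$\widetilde{\mathcal O}\Big(\frac{\min\{t_{\rm mix},(1-\gamma)^{-1}\}^2A_{\max}}{\mu_{\min}\epsilon^2(1-\gamma)^2}+\frac{t_{\rm mix}}{\mu_{\min}}\Big).$$

**Theorem 3** (Lower bound). *Let $A\ge4$, $\tau\ge4$, $\mu\le1/3$ and $\epsilon\le H/128$. Consider an algorithm, possibly centralized, that observes a trajectory of $N$ steps. Suppose it returns stationary policies with duality gap at most $\epsilon$, with probability at least $2/3$, in every game that satisfies Assumptions 1 and 2 with these parameters. Then, for a universal constant $c>0$,*

$$N\ge c\,\frac{\min\{t_{\rm mix},(1-\gamma)^{-1}\}A_{\max}}{\mu_{\min}\epsilon^2(1-\gamma)^2}.$$

**Remark on Improvement of Sample Complexity.** The leading term in Theorem 2(a) is smaller than the SPE bound by a factor $\epsilon^{-3.5}(1-\gamma)^{-11.5}$. It dominates the burn-in once $\epsilon(1-\gamma)\le\sqrt{\mu/(SAt_{\rm mix})}$, and Theorem 3 then shows that only logarithmic factors can be improved. Since $\tau^2\le t_{\rm mix}H$, part (b) gains a factor of at least $\epsilon^{-3.5}(1-\gamma)^{-10.5}$ over SPE with no condition on the parameters.

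**Remark 2** (Scope). Outside the regime just described, the leading term of part (b) exceeds our lower bound by a factor $\tau$. Part (a) needs no prior knowledge of the kernel, but it does store transition frequencies. As for SPE, the guarantees concern the output policies. We do not claim that the policies played at every step converge, which Cai et al. (2023) and Zhang (2026) prove without Assumption 2.

## 5 Conclusion

When the horizon exceeds the mixing time by a logarithmic factor, an unobserved opponent does not increase the leading-order minimax cost of learning from one trajectory, up to logarithms. It remains open whether the burn-in in Theorem 2(a) can be removed, and what the exact rate is when mixing is slower.

# Appendix

## A Analysis of the bandit learner

**Lemma 1.** *Let the learner of Section 3.1 play $n$ rounds with $k\le A$ actions, and assume $e^\iota\ge4nA$. Let $\mathcal F_i$ be the history before round $i$, let $a_i$ be the action, and let the payoff satisfy $|g_i|\le1/\lambda$. Put $\bar g_i(a)=\mathbb E[g_i\mid\mathcal F_i,a_i=a]$. With probability at least $1-(n+7A\iota)e^{-\iota}$, for all $N\le n$ and all $a$,*

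$$\sum_{i\le N}\bar g_i(a)\le\sum_{i\le N}(g_i+\lambda g_i^2)+\frac{160A\iota^2}{\lambda}.\tag{6}$$

*Proof.* Let $p_i$ be the vector used in round $i$, and let $u_i=\eta(g_i+\frac\lambda2g_i^2)$. Then $|u_i|\le\frac32\eta|g_i|\le\frac12$.

**Step 1: one push.** In (1), put

$$\zeta(a')=1-\frac{p^+(a')}{p(a')}=u\mathbb 1\{a'=a\}-\frac{\ell}{p(a')}<1.$$

Normalization gives $\sum_{a'}\frac1{p(a')}\frac{\zeta(a')}{1-\zeta(a')}=0$. Multiplying by $\ell$ and substituting for $\ell/p(a')$, we get

$$\sum_{a'}\frac{\zeta(a')^2}{1-\zeta(a')}=\frac{u\zeta(a)}{1-\zeta(a)}.$$

In particular $\zeta(a)^2\le u\zeta(a)$, so $\zeta(a)$ lies between $0$ and $u$. Both sides of the display are thus at most $2u^2\le1/2$, which forces $\zeta(a')\ge-1$ for all $a'$. Hence $\ell\le p(a')$ for all $a'$, and so $\ell\le k$.

Using $\ln(1-\zeta)\ge-\zeta-\zeta^2/(1-\zeta)$ and $\sum_{a'}\zeta(a')=u-\ell$, we also obtain

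$$\ell\le u+2u^2+\sum_{a'}\ln\frac{p^+(a')}{p(a')}.\tag{7}$$

**Step 2: the number of boosts.** A boost raises $\max p$ by at most $k$ and at least doubles one threshold, so the boost loop always terminates. The ordinary push of round $i$ raises $\max p$ by at most $k+p_i(a_i)/2$.

Since $\mathbb E\,p_i(a_i)=k$, Markov's inequality gives $\sum_{i\le n}p_i(a_i)\le ke^\iota$ except with probability $ne^{-\iota}$. Assume this bound. At a moment when $ky$ boosts have occurred, all values of $p$ so far are at most

$$k(1+n+e^\iota/2+ky)\le ke^\iota(1+y),$$

and all thresholds are at most twice this. Some threshold is at least $2k\cdot2^y$. Therefore $2^y\le e^\iota(1+y)\le e^\iota2^{1+y/2}$, which gives $y\le5\iota$. So there are at most $5k\iota$ boosts, and at all times $p\le ke^{3\iota}$ and $q\le2ke^{3\iota}$.

**Step 3: estimated regret.** Sum (7) over all pushes up to the end of round $N$. Each boost has $u+2u^2=1$, so

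$$\sum\ell\le\sum_{i\le N}(u_i+2u_i^2)+8k\iota.$$

Fix $a$, and let $q(a)$ be its threshold at that time. If $a$ has been boosted, the term $-u\,p(a)$ of its last boost equals $-q(a)/4$. Otherwise $q(a)=2k$. Summing (1) at coordinate $a$ and using $p(a)>0$ gives, in both cases,

$$\sum_{i\le N}u_ip_i(a)\mathbb 1\{a_i=a\}\le k+\sum\ell-\frac{q(a)-2k}4\le\sum_{i\le N}(u_i+2u_i^2)+10A\iota-\frac{q(a)}4.\tag{8}$$

**Step 4: concentration.** For $Q=2^rk$ with integer $1\le r\le7\iota$, put

$$Z_i=\frac\lambda{2Q}\,g_i\,p_i(a)\,\mathbb 1\{a_i=a,\ p_i(a)\le Q\}.$$

Then $|Z_i|\le1/2$, so $e^{-Z_i-Z_i^2}\le1-Z_i$. It follows that $\exp\sum_{i\le N}\big(\mathbb E[Z_i|\mathcal F_i]-Z_i-Z_i^2\big)$ is a supermartingale. By Ville's inequality, the exponent is at most $\iota$ for all $N,a,Q$, except with probability $7A\iota e^{-\iota}$.

By Step 2 we may choose $Q\in[q(a),2q(a))$. Since $p_i(a)\le q(a)\le Q$ for $i\le N$, multiplying the exponent by $2Q/\lambda$ yields

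$$\sum_{i\le N}\bar g_i(a)\le\frac1\eta\sum_{i\le N}u_ip_i(a)\mathbb 1\{a_i=a\}+\frac{4q(a)\iota}\lambda.$$

The last term equals $q(a)/(4\eta)$ and cancels the negative term from (8). Finally, $2u_i^2/\eta\le\frac92\eta g_i^2\le\frac\lambda2g_i^2$, and (6) follows. □

## B Mixing and visitation bounds

Let $P$ be the transition matrix of a stationary policy pair. The largest total variation distance between two rows of $P^t$ is submultiplicative in $t$, and it bounds the distance to stationarity (Levin and Peres, 2017, Section 4.4). By Assumption 2 it is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. Consequently, for every $f$, $s$ and $z$,

$$\sum_{t\ge0}{\rm sp}(P^tf)\le2t_{\rm mix}\,{\rm sp}(f),\qquad P^t(s,z)\ge\mu/2\quad\text{for }t\ge L.\tag{9}$$

Applying the first bound to an equilibrium, and using $0\le V_*\le H$, gives ${\rm sp}(V_*^{(m)})\le2\tau$.

We also use the following case of the Azuma–Hoeffding inequality.

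**(AH)** If each of $X$ successive events has conditional probability at least $1/2$ given the past, then at least $X/4$ of them occur, except with probability $e^{-X/8}$.

**Lemma 2.** *Let $\beta=1-1/(2L)$. For each $z$ there is a function $v_z:\mathcal S\to[\mu L/2,\,2L]$ such that $v_z(s)\le\mathbb 1\{s=z\}+\beta\mathcal P_{s,\mathbf a}v_z$ for all $s,\mathbf a$.*

*Proof.* Let $v_z$ solve $v_z(s)=\mathbb 1\{s=z\}+\beta\min_{\mathbf a}\mathcal P_{s,\mathbf a}v_z$. The minimizers form a deterministic stationary policy pair. For its transition matrix $P$, we have $v_z(s)=\sum_t\beta^tP^t(s,z)$. The bounds follow from (9) and $\beta^L\ge1/2$. □

**Lemma 3.** *Let $T\ge264L\iota/\mu$. Under any history-dependent play and from any initial state, every state is visited at least $\mu T/132$ times in $T$ steps, except with probability $Se^{-\iota}$.*

*Proof.* Fix $z$. By Lemma 2, the process $\sum_{i<t}\mathbb 1\{s_i=z\}+v_z(s_t)-\mu t/4$ is a submartingale. By optional stopping, the expected time to collect $2L$ visits to $z$ is at most $16L/\mu$. A window of $\lceil32L/\mu\rceil\le33L/\mu$ steps therefore contains $2L$ visits with conditional probability at least $1/2$.

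The $T$ steps contain $X\ge\max\{8\iota,\mu T/(66L)\}$ disjoint windows. By (AH), $z$ is visited at least $LX/2$ times, except with probability $e^{-\iota}$. A union bound over $z$ finishes the proof. □

## C Properties of admissible matrices and the duality gap

Let $G$ be spreading or equal to $I$. Define the **capacity** of $U\subseteq\mathcal S$ by

$${\rm Cap}(U)=\max\{\|w\|_1:\ w\ge0,\ {\rm supp}(w)\subseteq U,\ Gw\le\mathbf 1\}.$$

It is monotone in $U$, and it equals $|U|$ when $G=I$.

**Lemma 4.** *All entries of $G$ are at most $H$, and ${\rm Cap}(U)\ge|U|/H$. If $G$ is spreading, then ${\rm Cap}(U)\le1/(\kappa H)$. In that case, under any play and from any state, the expected time to reach a nonempty set $U$ is at most $1/(\kappa\,{\rm Cap}(U))$.*

*Proof.* Summing (2) over $z\in U$ gives $\max G\mathbf 1_U\le1+\gamma\max G\mathbf 1_U$. Hence $G\mathbf 1_U\le H$, which proves the first two claims.

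Now let $G$ be spreading, let $w$ attain ${\rm Cap}(U)$, and put $\psi=Gw$. Then $\kappa H\,{\rm Cap}(U)\le\psi\le1$, which bounds the capacity. For $s\notin U$, (2) gives $\psi(s)\le\gamma\mathcal P_{s,\mathbf a}\psi$, so

$$\mathcal P_{s,\mathbf a}\psi-\psi(s)\ge(1-\gamma)\mathcal P_{s,\mathbf a}\psi\ge\kappa\,{\rm Cap}(U).$$

Since $0\le\psi\le1$, optional stopping gives the hitting time bound. □

For an action $a$ of player $m$ and a mixed action $y$ of the opponent, define the Bellman residual

$$B_V^{(m)}(s,a,y)=\mathbb E\big[R^{(m)}+\gamma V(s')\mid s,a,y\big]-V(s).$$

The algorithm is designed to maintain

$$B^{(m)}_{V^{(m)}}\big(s,a,\pi^{(-m)}(s)\big)\le0\qquad\text{for all }m,s,a.\tag{10}$$

This holds at initialization. It implies that $V^{(m)}$ dominates player $m$'s best-response value against $\pi^{(-m)}$. Hence (10) gives

$$V^{(m)}\ge V_*^{(m)},\qquad W=\sum_m\big(V^{(m)}-V_*^{(m)}\big)\ge0,\qquad D(\pi^{(1)},\pi^{(2)})\le\max W.\tag{11}$$

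Let $\mathcal E$ be the event that (6) holds for every block of the run.

**Lemma 5.** *On $\mathcal E$, suppose a stage starts with (10) and $W\le\Delta$. Then throughout the stage (10) holds, the clipping in (4) has no effect, and*

$$\big|g_t^{(m)}-V_*^{(m)}(s_{t+1})+V_*^{(m)}(s_t)\big|\le1+\Delta.\tag{12}$$

*Proof.* We use induction on time. The width never increases. So as long as (10) holds, (11) gives $0\le V^{(m)}-V_*^{(m)}\le\Delta$. Both $R^{(m)}$ and $(1-\gamma)V_*^{(m)}$ lie in $[0,1]$, so the unclipped payoff satisfies (12) for every possible outcome of the step. Its absolute value is at most $2\tau+1+\Delta\le1/\lambda$. Thus there is no clipping, and the conditional mean payoff of action $a$ is $B^{(m)}_{V_t^{(m)}}(s_t,a,x_t^{(-m)})$.

It remains to show that a success of player $m$ at a state $z$ preserves (10). By (2), for all $V,s,a,y$,

$$B^{(m)}_{V-\xi G_z}(s,a,y)\le B_V^{(m)}(s,a,y)+\xi\mathbb 1\{s=z\}.\tag{13}$$

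This settles every $s\ne z$.

For $s=z$, let $\mathcal I$ be the set of steps of the successful block. Let $\bar y$ be the average of $x_t^{(-m)}$ over $\mathcal I$, and let $V$ denote $V^{(m)}$ just before the update. All earlier changes of $V^{(m)}$ during this block came from other states. By (13), none of them increased a residual at $z$. Using (6), (3) and the success condition, we get for every $a$

$$|\mathcal I|\,B_V^{(m)}(z,a,\bar y)\le\sum_{t\in\mathcal I}B^{(m)}_{V_t^{(m)}}(z,a,x_t^{(-m)})\le-2\rho+\rho.$$

As $|\mathcal I|\le n$ and $\rho=n\xi$, we have $B_V^{(m)}(z,a,\bar y)\le-\xi$. By (13), (10) holds at $z$ after the update. □

## D Proof of Theorem 1

The main estimate is deterministic once $\mathcal E$ holds.

**Lemma 6.** *In the setting of Lemma 5, consider epoch $j$, and let $U=\{s:W(s)>\theta_{j-1}\}$ at its start. Suppose the epoch has $N$ active steps, forming $K$ maximal runs of consecutive steps. Then*

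$$\frac KJ+\frac NH\le56\,n\,{\rm Cap}(U).\tag{14}$$

*Proof.* Every active step occurs in $U$, so we may assume $U\ne\emptyset$. Put $c={\rm Cap}(U)$, $b=2\tau$ and $\omega=1+\Delta$. All sums over $t$ below run over the active steps of the epoch.

**Step 1: successes.** Let $M_z$ count the successes of both players at $z$, and let $M=\sum_zM_z$. During the epoch $W$ decreases by $\xi\sum_zM_zG_z$ and stays in $[0,\Delta]$. The definition of capacity gives

$$\xi M\le\Delta c.\tag{15}$$

**Step 2: credits.** Let $C^{(m)}(s)$ be the total credit of player $m$'s blocks at $s$, and let $\Gamma=\sum_{m,s}\max\{C^{(m)}(s),0\}$. One step adds at most $1/(4\lambda)\le\rho$ to a credit, so every block has credit at most $3\rho$. A block ends by a success, by reaching length $n$, or with the epoch. There are thus at most $M+2N/n+2|U|$ nonempty blocks, and

$$\Gamma\le3\rho M+6\xi N+6\rho|U|.\tag{16}$$

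**Step 3: squared payoffs.** Let $\Sigma=\sum_m\sum_t(g_t^{(m)})^2$. Fix $m$, and put $h=V_*^{(m)}-\min V_*^{(m)}\in[0,b]$ and $d_t=h(s_{t+1})-h(s_t)$. We have

$$d_t^2=h(s_{t+1})^2-h(s_t)^2-2h(s_t)d_t.$$

Telescoping over each run and applying (12),

$$\sum_td_t^2\le Kb^2+2b\omega N-2\sum_th(s_t)g_t^{(m)}.$$

By the definition of credit,

$$-\sum_th(s_t)g_t^{(m)}=\sum_sh(s)C^{(m)}(s)+\lambda\sum_th(s_t)(g_t^{(m)})^2.$$

Now use $(g_t^{(m)})^2\le2d_t^2+2\omega^2$ and sum over $m$. This gives

$$\Sigma\le4Kb^2+12b\omega^2N+4b\Gamma+4b\lambda\Sigma.$$

Since $b\lambda=\xi/\omega^2\le1/8$ and $b\le2H$, it follows that

$$\lambda\Sigma\le16H\xi K+24\xi N+\Gamma.\tag{17}$$

**Step 4: progress along a run.** Define

$$Y=-\sum_t\big(g_t^{(1)}+g_t^{(2)}\big)=\sum_t\big(W_t(s_t)-\gamma W_t(s_{t+1})\big).$$

Then $Y\le\Gamma+\lambda\Sigma$, so (16) and (17) give

$$Y\le6\rho M+12\rho|U|+16H\xi K+36\xi N.\tag{18}$$

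For a lower bound, write $w_t=W_t(s_t)$. The entries of $G$ are at most $H$, so replacing $W_t(s_{t+1})$ by $w_{t+1}$ changes $Y$ by at most $\xi HM$.

Consider a run $t_0,\dots,t_1$ that is not cut off by the end of the epoch. It has $w_{t_0}>\theta_j$, $w_t>\theta_{j-1}\ge\Delta/4$ throughout, and $w_{t_1+1}\le\theta_{j-1}$. Therefore

$$\sum_{t=t_0}^{t_1}(w_t-\gamma w_{t+1})\ge\theta_j-\gamma\theta_{j-1}+(1-\gamma)(t_1-t_0)\theta_{j-1}\ge\frac\Delta{4J}+\frac{\Delta(t_1-t_0+1)}{4H}.$$

At most one run is cut off, and for it this bound loses at most $\Delta$. Hence

$$Y\ge\frac\Delta4\Big(\frac KJ+\frac NH\Big)-\Delta-\xi HM.\tag{19}$$

**Step 5: conclusion.** The choice of $\xi$ gives $16H\xi\le\Delta/(8J)$ and $36\xi\le\Delta/(8H)$. Combine (18) and (19), then use (15) and $1\le|U|\le Hc$:

$$\frac\Delta8\Big(\frac KJ+\frac NH\Big)\le6n\xi M+12n\xi|U|+\Delta+\xi HM\le\Delta c\Big(6n+\frac n{25}+2H\Big)\le7n\Delta c.\qquad\square$$

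*Proof of Theorem 1.* Fix a stage. Let $U_0=\{W>\theta_0\}$ at its start, and let $U_j=\{W>\theta_j\}$ at the end of epoch $j$. For each epoch we give an event of probability at least $1-Se^{-\iota}$ on which (14) implies

$${\rm Cap}(U_j)\le\tfrac12{\rm Cap}(U_{j-1}).\tag{20}$$

Since $U_j\subseteq U_{j-1}$, we may assume $U_{j-1}\neq\emptyset$. Put $c={\rm Cap}(U_{j-1})\ge1/H$. This number is determined at the start of the epoch.

*Case 1: $G$ is spreading.* Split the epoch into windows of length $\ell=\lceil4/(\kappa c)\rceil$. By Lemma 4, $H\le\ell\le5/(\kappa c)$. Since $T\ge2500nJ/\kappa$, the number $X$ of full windows satisfies

$$X\ge500nJc-1>448nJc\ge8\iota.$$

For a given window, let $Z=\{W>\theta_j\}$ at its start. Call the window *good* if ${\rm Cap}(Z)\le c/2$ or if it contains an active step. If ${\rm Cap}(Z)>c/2$, Lemma 4 and Markov's inequality show that $Z$ is visited in the window with conditional probability at least $1/2$. Such a visit forces an active step in the window, because $W$ changes only at active steps. By (AH), at least $X/4>112nJc$ windows are good, except with probability $e^{-\iota}$.

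Suppose (20) fails. Since $Z\supseteq U_j$ for every window, each good window contains an active step. But a run of length $r$ meets at most $2+r/\ell$ windows. By (14), the number of windows with an active step is at most $2K+N/H\le112nJc$, a contradiction.

*Case 2: $G=I$.* By Lemma 3, every state is visited at least $112nH$ times in the epoch, except with probability $Se^{-\iota}$. Every visit to $U_j$ is active. So (14) gives $112nH|U_j|\le N\le56nH|U_{j-1}|$, which is (20).

*Induction over stages.* Assume $\mathcal E$ and all these visitation events. Suppose a stage starts with (10) and $W\le\Delta$, as the first stage does. Lemmas 5 and 6 apply, so (20) holds for $j=1,\dots,J$. Thus ${\rm Cap}(U_J)\le\frac\mu{32}{\rm Cap}(\mathcal S)$. This is less than $1/H$ in case 1 and less than $1$ in case 2. In both cases $U_J=\emptyset$, so the stage ends with (10) and $W\le\theta_J=\Delta/2$. Induction and (11) give the stated bound on the duality gap.

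*Samples and failure probability.* The run has $T_{\rm sum}=TJ\lceil\log_2(H/\epsilon)\rceil$ steps, which gives the stated sample counts. Index the blocks by their player and starting time. Apply Lemma 1 to each block conditionally on its start, padding short blocks with zero payoffs. The total failure probability is at most

$$T_{\rm sum}(2n+14A\iota+S)e^{-\iota}.$$

The prefactor is bounded by a fixed polynomial in $\iota$ and $AHt_{\rm mix}/(\mu\epsilon)$. A large enough $C$ therefore makes this probability at most $\delta/2$, and also ensures $e^\iota\ge4nA$. □

## E Proof of Theorem 2

**Part (a).** The procedure of Section 3.3 uses $\widetilde{\mathcal O}(SA^2t_{\rm mix}^2/\mu^2)$ steps. By the proof of Theorem 1, it suffices to show that its output is spreading with probability at least $1-\delta/2$. Consider three events.

1. Every pair $(s,\mathbf a)$ is selected in some round. This fails with probability at most $SA^2e^{-\iota}$.
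2. Every round visits every state at least $n_0$ times. By Lemma 3, this fails with probability at most $SA^2\iota e^{-\iota}$.
3. Writing $P_{i,s}$ for the true transition row used at $s$ in round $i$, we have, entrywise and for all $i,s$,
$$(1-\alpha)P_{i,s}-\nu\le\widehat P_{i,s}\le(1+\alpha)P_{i,s}+\nu.$$

For the third event, imagine each round continued indefinitely. The successors of the visits to $s$ are then independent with law $P_{i,s}$. The Chernoff bound with $e^{\pm\alpha}-1\le\pm\alpha+\alpha^2$ shows that each scalar inequality fails with probability at most $e^{-\alpha n_0\nu}=e^{-\iota}$.

For large $C$, all three events hold with probability at least $1-\delta/2$. In that case

$$(1-2\alpha)P_{i,s}-2\nu\le\underline P_{i,s}\le P_{i,s}.$$

*Feasibility.* Since $H\ge8L$, we have $\gamma(1-2\alpha)\ge\beta+1/(4L)$. Also $\nu\le\mu/(64SL)$. The function $v_z$ of Lemma 2 therefore satisfies

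$$\mathbb 1\{s=z\}+\gamma\langle\underline P_{i,s},v_z\rangle\ge v_z(s)+\frac1{4L}\cdot\frac{\mu L}2-4\nu SL\ge v_z(s)+\kappa.$$

So (5) is feasible.

*Admissibility.* Every row $\mathcal P(\cdot|s,\mathbf a)$ equals some $P_{i,s}$, and $\widehat v_z\ge0$. Hence (5) gives

$$\mathbb 1\{s=z\}+\gamma\mathcal P_{s,\mathbf a}G_z\ge\widehat v_z(s)+\kappa+\gamma\kappa H=G_z(s).$$

All entries of $G$ are at least $\kappa H$, so $G$ is spreading.

**Part (b).** If $H\le16t_{\rm mix}$, then $H\le16\tau$, and case 2 of Theorem 1 gives the claim. Assume now that $H>H'$, and put $\chi=\gamma-\gamma'\in(0,1/H')$. Each of the $k_0+1$ runs uses

$$\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}AH'^3}{\mu\epsilon'^2}\Big)=\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}^2AH^2}{\mu\epsilon^2}\Big)$$

samples, so it remains to prove correctness.

Let $e_k={\rm sp}(F_k-V_*)$. We show inductively that $e_k\le2t_{\rm mix}$, which holds for $k=0$. This bound gives $0\le F_k\le4t_{\rm mix}$. The rewards of run $k$ then lie in $[0,1]$, so Theorem 1 applies to that run. We work on the event that all runs succeed, which has probability at least $1-\delta$.

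Let $V_k$ be the value of the game with discount $\gamma'$ and reward $R+\chi F_k(s')$. At the end of run $k$, put $\overline V=2V^{(1)}$ and $\underline V=2(H'-V^{(2)})$. By (11) and Theorem 1,

$$\underline V\le V_k\le\overline V\le\underline V+\epsilon'.\tag{21}$$

*Contraction.* The difference between the values of two matrix games lies between the smallest and the largest entry of the difference matrix. By continuity, it equals the expectation of that matrix under some pair of mixed actions. Apply this at each state to the Shapley equations of $V_k$ and $V_*$. We obtain a stationary policy pair whose transition matrix $P$ satisfies

$$V_k-V_*=\chi P(F_k-V_*)+\gamma'P(V_k-V_*).$$

Thus $V_k-V_*=\chi\sum_{t\ge0}\gamma'^{\,t}P^{t+1}(F_k-V_*)$. By (9), its span is at most $2t_{\rm mix}\chi e_k\le e_k/8$.

Since $F_{k+1}-\overline V$ is constant, (21) gives $e_{k+1}\le e_k/8+\epsilon'$. This closes the induction, and it shows that $e_k\le2t_{\rm mix}8^{-k}+\frac87\epsilon'\le2\epsilon'$ for $k\ge k_0$.

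*Duality gap.* Consider the last run, and write $F=F_{k_0}$. By (10), against $\pi^{(2)}$ every action of player 1 satisfies

$$\mathbb E[R+\gamma\overline V(s')]\le\overline V(s)+\chi\max(\overline V-F).$$

Hence $V_{\pi,\pi^{(2)}}\le\overline V+H\chi\max(\overline V-F)$ for every $\pi$. In the same way, $V_{\pi^{(1)},\pi}\ge\underline V+H\chi\min(\underline V-F)$. Since ${\rm sp}(\overline V-F)\le e_{k_0}+e_{k_0+1}\le4\epsilon'$, we conclude from (21) that

$$D(\pi^{(1)},\pi^{(2)})\le\epsilon'+5H\chi\epsilon'\le\frac{6H\epsilon'}{H'}=\epsilon.\qquad\square$$

## F Proof of Theorem 3

**The games.** Put $k=\lfloor1/(3\mu)\rfloor\ge1/(6\mu)$, $q=1/\tau\le1/4$ and $\alpha=128\epsilon/H\le1$. The states are the pairs $(i,b)\in[k]\times\{0,1\}$, and the reward is $b$. Player 2's actions have no effect.

At each step the next index $i$ is drawn uniformly and independently. The bit $b$ moves from $1$ to $0$ with probability $q$. From $(i,0)$, under action $a$ of player 1, it moves to $1$ with probability $q(1+\alpha\mathbb 1\{a=\vartheta_i\})$. The vector $\vartheta\in[A]^k$ is unknown.

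For a stationary policy, let $\phi=\frac1k\sum_i\pi^{(1)}(\vartheta_i|i,0)$ and $p=q(1+\alpha\phi)\in[q,2q]$. From time 1 on, the index is uniform and independent of the bit, and the bit is a two-state chain with switching probabilities $p$ and $q$. Every stationary probability is therefore at least $1/(3k)\ge\mu$. The distance to stationarity at time $t_{\rm mix}\ge\tau$ is at most $(1-2q)^{\tau-1}\le e^{-3/2}<1/4$. So both assumptions hold.

**The duality gap.** The value at bit $0$, averaged over the initial index, is

$$v(p)=\frac{\gamma Hp}{1-\gamma+\gamma(p+q)}.$$

Since $1-\gamma\le q$ and $\gamma\ge1/2$, for $p\in[q,2q]$ we have

$$v'(p)=\frac{\gamma H(1-\gamma+\gamma q)}{(1-\gamma+\gamma(p+q))^2}\ge\frac H{32q}.$$

The duality gap is thus at least $v(q(1+\alpha))-v(p)\ge4\epsilon(1-\phi)$. A gap of at most $\epsilon$ forces $\phi\ge3/4$. The output of the algorithm must therefore satisfy $\mathbb E\phi\ge1/2$ for every $\vartheta$.

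**Information bound.** Let $n_i$ be the expected number of visits to index $i$. It does not depend on the switching probabilities, and $\sum_in_i=N$.

Fix $i$ and the other coordinates of $\vartheta$. Let $\mathbb P_a$ be the law of the experiment when $\vartheta_i=a$, and let $\mathbb P_0$ be its law when no action is favored at $(i,0)$. Let $N_{i,a}$ count the plays of $a$ at $(i,0)$. By the chain rule,

$${\rm KL}(\mathbb P_0\|\mathbb P_a)=\mathbb E_0[N_{i,a}]\;{\rm KL}\big({\rm Ber}(q)\,\|\,{\rm Ber}(q+q\alpha)\big)\le2q\alpha^2\,\mathbb E_0[N_{i,a}].$$

Pinsker's inequality, Jensen's inequality and $\sum_a\mathbb E_0N_{i,a}\le n_i$ give

$$\frac1A\sum_a\mathbb E_a\,\pi^{(1)}(a|i,0)\le\frac1A+\sqrt{\frac{q\alpha^2n_i}A}.$$

Averaging over the other coordinates and over $i$ yields $\frac12\le\frac14+\sqrt{q\alpha^2N/(kA)}$. Hence

$$N\ge\frac{kA}{16q\alpha^2}\ge\frac{\tau AH^2}{96\cdot128^2\,\mu\epsilon^2}.\qquad\square$$

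## G Summary of Comparison of Sample Complexities

Table 1: Decentralized learning from one trajectory, with $H=(1-\gamma)^{-1}$ and logarithmic factors omitted. A dagger means that only the dependence on $\epsilon$ is shown.

| Work | Guarantee | Samples for duality gap $\epsilon$ |
|---|---|---|
| Wei et al. (2021), as evaluated by Chen, Ma and Zhou (2022) | average over iterates | $A^3S^{10.5}H^{29.5}/(\mu\epsilon^8)$ |
| Chen, Ma and Zhou (2022) | output policies | $t_{\rm mix}AH^{13.5}/(\mu\epsilon^{5.5})$ |
| Cai et al. (2023) | played policies | $\epsilon^{-(9+c)}$ for any $c>0$ † |
| Chen et al. (2024) | output policies, in expectation | $\epsilon^{-8}$ † |
| Zhang (2026), Theorem 1 | played policies | $A^4(t_{\rm hit}+1)H^9/\epsilon^4$ |
| **Theorem 2(b)** | output policies | $\tau^2AH^2/(\mu\epsilon^2)+t_{\rm mix}/\mu$ |
| **Theorem 2(a)**, for $H\ge8L$ | output policies | $t_{\rm mix}AH^2/(\mu\epsilon^2)+St_{\rm mix}^2A^2/\mu^2$ |
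| **Theorem 3** | lower bound | $\tau AH^2/(\mu\epsilon^2)$ |
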